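# What Polynomially Many Cuts Can Achieve in Two-Stage Robust Optimization Under Down-Closed Decision Dependent Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**—Exact algorithms for two-stage robust optimization under decision-dependent uncertainty come with exponential iteration bounds. This paper determines what polynomial effort can achieve when binary decisions select a down-closed polyhedral uncertainty set and the linear operating problem is scalable, as in the standard covering model. Every class of such uncertainty models that is closed under replication has a sharp approximation threshold $\gamma$. It equals the cost of replacing a Minkowski average of uncertainty sets by a single set. For any fixed ratio above $\gamma$, polynomially many Benders cuts bound the optimal value within that ratio, and they can be found in expected polynomial time with an NP oracle. For any fixed ratio below $\gamma$, exponentially many cuts are necessary and approximation is $\Sigma_2^p$-hard. For freely combinable protective investments with submodular costs and effects, where each uncertain parameter lies in at most $d$ decision-dependent constraints, the threshold is exactly $d/(1-\mathrm e^{-d})$. In that case the algorithm also returns a solution.

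**Index Terms**—Approximation threshold, Benders decomposition, decision-dependent uncertainty, polynomial hierarchy, robust optimization (RO).

## I. INTRODUCTION

### A. Background

Reinforcing a road or buying a better forecast changes the set of outcomes that a robust plan must withstand. This is called decision-dependent uncertainty (DDU). Zhang, Liu, Su, Chen, Wang and Catalão [1] showed how to apply Benders decomposition to two-stage problems with DDU. Each dual vector of the recourse problem becomes a static robust constraint, which stays valid when the uncertainty set moves. Their algorithm is exact. Its iteration count is bounded by the number of vertices of two dual polyhedra, which is generally exponential.

This leaves open how much decision dependence really costs. With a fixed uncertainty set and continuous decisions, the problem is convex, and the ellipsoid method solves it with polynomially many sub-problem calls [2]. We ask what polynomially many cuts, or polynomially many calls to a mixed-integer linear programming (MILP) solver, can guarantee once decisions select the set.

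### B. Literature Review

*1) RO Under DDU:* Static models with variable budgets and reducible upper bounds appear in [3] and [4], and [4] proves NP-completeness of the static problem. Exact two-stage methods include [1] and the Benders and column-and-constraint generation variants of Zeng and Wang [5]. Sufficient conditions for convexity are given in [6]. Poss, Kurtz, Goerigk and Henke [7] classify the exact decision problems. In particular, the bounded two-stage problem with discrete first-stage decisions and linear recourse is $\Sigma_2^p$-complete. These results do not determine which approximation ratios are attainable. Guarantees such as those of [8] concern a fixed uncertainty set.

*2) Approximation With an NP Oracle:* Fortnow, Impagliazzo, Kabanets and Umans [9] approximate succinct zero-sum games to additive accuracy with an NP oracle. Our algorithm adapts the idea, used there and in [10], of sampling the candidates that have not yet been refuted. Dispersers and codes were used for inapproximability in the polynomial hierarchy by Umans [11] and by Mossel and Umans [12]. The form of our main theorem, in which the gap of one relaxation is the threshold for a whole class, is modeled on Raghavendra's theorem for constraint satisfaction [13]. Our proof is different and does not use the Unique Games Conjecture.

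### C. Contribution and Organization

The results concern down-closed polyhedral sets selected by binary decisions. These decisions influence operation only through the set.

*1) From an Algorithmic Standpoint:* We generate the cuts of [1] from an average of sampled uncertainty sets. For arbitrary linear recourse with nonnegative costs, polynomially many cuts either refute a cost target or yield a mixture of plans that nearly meets it (Theorem 1).

*2) From a Complexity Standpoint:* For scalable recourse, this method is optimal on every class of models closed under replication (Theorem 2). One geometric constant is the threshold both for the number of cuts and, unless the polynomial hierarchy collapses, for all polynomial-time algorithms with an NP oracle. We compute the constant for protective investment (Theorem 3) and for local choices among finitely many options (Theorem 4).

Section II gives the model and Section III the algorithm. Section IV states the threshold theorem, Section V applies it, and Section VI concludes. Proofs are in the Appendix.

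*Notation:* We write $[n]=\{1,\dots,n\}$. A polytope $\mathcal K$ has vertex set $\mathrm{vert}(\mathcal K)$ and support function $\sigma_{\mathcal K}(v)=\max_{w\in\mathcal K}v^Tw$. It is *down-closed* if it lies in $\mathbb R^n_+$ and $\mathbf 0\le w'\le w\in\mathcal K$ implies $w'\in\mathcal K$. An NP oracle is polynomially equivalent to an exact MILP solver.

## II. PROBLEM FORMULATION

### A. Two-Stage RO With DDU

An *uncertainty model* $\mathcal M=(X,f,W)$ consists of a nonempty set of *plans* $X\subseteq\{0,1\}^k$, a cost $f$, and the sets
$$W(x)=\{w\in\mathbb R^n_+ : Gw\le h(x)\}.$$
An *instance* adds continuous here-and-now decisions $z\in\mathbb R^{n_z}_+$, where $n_z=0$ is allowed, and wait-and-see decisions $y$:
$$Q(z,w)=\min\{c^Ty: Az+By+Cw\le b,\ y\ge\mathbf 0\},$$
$$\Phi(\mathcal K)=\min_{z\ge\mathbf 0}\Big\{a^Tz+\max_{w\in\mathcal K}Q(z,w)\Big\},\qquad \mathrm{OPT}=\min_{x\in X}\{f(x)+\Phi(W(x))\}. \tag{1}$$
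Infeasible minimizations have value $+\infty$.

**Assumption 1:** All data are rational. The quantities $f,h,G,a,c$ are nonnegative, and $G$ has no zero column. The set $X$ and the functions $f,h$ are given by linear descriptions or, more generally, by Boolean circuits.

Thus every $W(x)$ is a down-closed polytope. We call the instance *scalable* if $b\le\mathbf 0$. In that case, multiplying $z$ and $y$ by $\lambda$ gives
$$\Phi(\lambda\mathcal K)\le\lambda\,\Phi(\mathcal K)\qquad(\lambda\ge1). \tag{2}$$

**Remark 1 (Scope):** The matrices $A,B,C$ may have any signs. The covering model of [8] is scalable, whereas hard capacity limits generally are not. Two-sided sets $\{w:|w|\in W(x)\}$ are included by writing $w=w^+-w^-$ with $G(w^++w^-)\le h(x)$.

The optimality and feasibility cuts of [1] are
$$\alpha\ge u^T(b-Az-Cw)\quad\forall w\in W(x),\qquad\text{where } B^Tu\le c,\ u\le\mathbf 0, \tag{3a}$$
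$$0\ge \pi^T(b-Az-Cw)\quad\forall w\in W(x),\qquad\text{where } B^T\pi\le\mathbf 0,\ -\mathbf 1\le\pi\le\mathbf 0. \tag{3b}$$
Given a set of cuts, the *master problem* minimizes $f(x)+a^Tz+\alpha$ over $x\in X$, $z\ge\mathbf 0$ and $\alpha\ge0$, subject to those cuts. Its value $\mathrm{LB}$ is at most $\mathrm{OPT}$.

### B. The Averaging Gap

For a probability distribution $\mu$ on $X$, let
$$f_\mu=\sum_x\mu(x)f(x),\qquad W_\mu=\sum_x\mu(x)W(x).$$
The second sum is a Minkowski sum, and $W_\mu$ is again down-closed. For $\tau>0$, the *rounding problem* is
$$r(\mu,\tau)=\min\{f(x)+\tau\lambda:\ x\in X,\ \lambda\ge1,\ W(x)\subseteq\lambda W_\mu\}. \tag{4}$$
It is feasible, because $W(x)\subseteq W_\mu/\mu(x)$ whenever $\mu(x)>0$.

**Definition 1:** The *averaging gap* of a model $\mathcal M$ and of a class $\mathcal C$ of models are
$$\gamma(\mathcal M)=\sup_{\mu,\ \tau>0}\frac{r(\mu,\tau)}{f_\mu+\tau},\qquad \gamma(\mathcal C)=\sup_{\mathcal M\in\mathcal C}\gamma(\mathcal M).$$

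The gap does not involve the operating problem. It is at least $1$, and it equals $1$ when $W(x)$ does not depend on $x$.

**Definition 2:** The *replication* $\mathcal M^{N,J}$ has $N$ identical sites, each exposed to uncertainty in $J$ periods. Its plans are $(x^1,\dots,x^N)\in X^N$, its cost is $\sum_if(x^i)$, and its uncertainty set is $\prod_iW(x^i)^J$. A class is *closed under replication* if it contains every replication of each of its members.

## III. SOLUTION METHOD

### A. Equivalent Transformation

Fix an investment budget $F\ge0$ and an operating target $T\ge0$. We eliminate $z$ by combining $n_z+1$ cuts. Let $\mathcal D$ be the polytope of *bundles* $D=(p_j,t_j)_{j=0}^{n_z}$ with all entries in $[0,1]$ and
$$B^Tp_j+t_jc\ge\mathbf 0\quad\forall j,\qquad \sum_j(A^Tp_j+t_ja)\ge\mathbf 0. \tag{5}$$
Define
$$\sigma_D(\mathcal K)=\sum_j\sigma_{\mathcal K}(C^Tp_j),\qquad \beta_D=\sum_j(b^Tp_j+t_jT).$$
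The *cuts of $D$* are (3a) with $u=-p_j/t_j$ when $t_j>0$, and (3b) with $\pi=-p_j$ when $t_j=0$.

**Lemma 1:**

a) For a polytope $\mathcal K$, we have $\Phi(\mathcal K)\le T$ if and only if $\sigma_D(\mathcal K)\le\beta_D$ for all $D\in\mathrm{vert}(\mathcal D)$.

b) If $(x,z,\alpha)$ satisfies the cuts of $D$, $z\ge\mathbf 0$ and $a^Tz+\alpha\le T$, then $\sigma_D(W(x))\le\beta_D$.

### B. Benders Decomposition With Averaged Uncertainty Sets

For a set $\mathcal S$ of bundles, the *surviving plans* are
$$X(\mathcal S)=\{x\in X: f(x)\le F,\ \sigma_D(W(x))\le\beta_D\ \ \forall D\in\mathcal S\}.$$
For $e\in[n]$, let $\kappa_{D,e}=\sum_j\max\{0,(C^Tp_j)_e\}$. Let $\Lambda$ be the number of inequalities defining $\mathcal D$.

---

**Algorithm 1**

**Input:** An instance and rationals $F,T\ge0$, $\varepsilon\in(0,1]$.

1. If $\beta_D<0$ for some $D\in\mathrm{vert}(\mathcal D)$, return the cuts of $D$.
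2. Start with $\mathcal S=\emptyset$. For each $e\in[n]$, add a vertex of $\mathcal D$ minimizing $\beta_D/\kappa_{D,e}$ among those with $\kappa_{D,e}>0$, if there is one.
3. If $X(\mathcal S)=\emptyset$, return the cuts of all bundles in $\mathcal S$.
4. Draw $N_0=\lceil2n^2(\Lambda+1)/\varepsilon^2\rceil$ independent uniform samples from $X(\mathcal S)$. Let $\mu$ be their empirical distribution.
5. If $\sigma_D(W_\mu)\le(1+\varepsilon)\beta_D$ for all $D\in\mathrm{vert}(\mathcal D)$, return $\mu$. Otherwise add a violating vertex to $\mathcal S$ and go to Step 3.

---

**Theorem 1:** Under Assumption 1, with or without scalability, Algorithm 1 returns one of the following:

a) cuts under which no feasible point of the master problem has both $f(x)\le F$ and $a^Tz+\alpha\le T$;

b) a distribution $\mu$ on plans of cost at most $F$ with $\Phi\big(W_\mu/(1+\varepsilon)\big)\le T$.

In expectation it performs $O(nk/\varepsilon)$ iterations and generates $O((n_z+1)nk/\varepsilon)$ cuts. With an NP oracle, its expected running time is polynomial in the input length and $1/\varepsilon$.

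**Remark 2 (Number of Cuts):** The bound does not depend on the number of recourse variables, recourse constraints or dual vertices, or on the magnitude of the data. Step 2 makes this possible. After it, no surviving plan exceeds the limit $\beta_D$ of any vertex bundle by more than a factor $n$.

## IV. THE APPROXIMATION THRESHOLD

The following is the main result.

**Theorem 2:** Let $\mathcal C$ be a class of uncertainty models closed under replication, and fix a rational $\rho>1$. Consider the scalable instances that satisfy Assumption 1 and whose model lies in $\mathcal C$.

a) Suppose $\rho>\gamma(\mathcal C)$. Every instance with $0<\mathrm{OPT}<\infty$ has a set of $O((n_z+1)nk)$ cuts giving $\mathrm{LB}\ge\mathrm{OPT}/\rho$. Moreover, there is a zero-error algorithm, running in expected polynomial time with an NP oracle, that given a rational $V>0$ either returns cuts with $\mathrm{LB}>V$ or concludes that $\mathrm{OPT}<\rho V$.

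b) Suppose $\rho<\gamma(\mathcal C)$. For every $N$ there is an instance with $O(N)$ variables and constraints on which every set of cuts giving $\mathrm{LB}\ge\mathrm{OPT}/\rho$ has $2^{\Omega(N)}$ members.

c) Suppose $\rho<\gamma(\mathcal C)$. It is $\Sigma_2^p$-hard to distinguish $\mathrm{OPT}\le V$ from $\mathrm{OPT}>\rho V$.

The implied constants depend only on $\rho$ and $\mathcal C$. Parts b) and c) hold even when $n_z=0$ and the recourse problem is feasible for every $w\ge\mathbf 0$.

**Remark 3 (Other Cuts and Algorithms):** Part b) is unconditional and allows the cuts to be chosen with full knowledge of the instance. It therefore covers Pareto-optimal cuts, one of the accelerations suggested in [1].

Part c) reaches other methods. Below $\gamma(\mathcal C)$, an approximation algorithm running in expected polynomial time with an NP oracle would give $\Sigma_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$. Similarly, suppose that whenever $\mathrm{OPT}>\rho V$ there were a polynomial-size proof of $\mathrm{OPT}>V$ that could be checked in polynomial time with an NP oracle. Then $\Pi_2^p\subseteq\Sigma_2^p$. This applies, for example, to polynomial-size MILP relaxations built from efficiently verifiable primal cuts. Either inclusion collapses the polynomial hierarchy.

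## V. APPLICATIONS

Theorem 2 reduces the threshold of a class to a geometric calculation. We carry it out for two families.

### A. Application 1: Protective Investment

For $d\ge1$, let $\mathcal P_d$ be the class of models with the following properties:

1. $X=\{0,1\}^k$ and $f$ is submodular.
2. Each $h_i$ is nonincreasing and submodular.
3. Each column of $G$ has at most $d$ nonzero entries in rows where $h_i$ is not constant.

Affine functions are submodular, and any number of decision-independent rows is allowed. The class is closed under replication. The reducible upper bounds of [4], with a nonnegative constraint matrix and freely combinable reductions, belong to $\mathcal P_1$. The pre-disaster set of [1], with the floor removed from its budget, belongs to $\mathcal P_2$:
$$0\le w_e\le1-x_e,\qquad \sum_ew_e\le\psi\sum_e(1-x_e).$$

**Theorem 3:** For every $d\ge1$,
$$\gamma(\mathcal P_d)=\frac{d}{1-\mathrm e^{-d}}.$$
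The value is the same for the subclass in which $f$ is linear and all rows have the form $w_e\le1-x_j$.

In particular, the threshold is $\mathrm e/(\mathrm e-1)\approx1.582$ for $d=1$ and about $2.313$ for $d=2$.

### B. Application 2: Local Choices

Let $\mathcal O_s$ consist of products of explicitly listed sites. Each site has at most $s$ options, each with an arbitrary cost and down-closed polytope as in Assumption 1. Costs add across sites. This class is also closed under replication.

**Theorem 4:** $\gamma(\mathcal O_s)=s$.

The extremal site allows $s-1$ of $s$ items to be protected. Hence, if such hard limits are added to $\mathcal P_1$ for arbitrary $s$, no constant ratio is attainable in the sense of Theorem 2.

### C. Recovering Solutions

**Corollary 1:** The following can be computed in expected polynomial time with an NP oracle.

a) Let $\mathcal C$ be $\mathcal P_d$, $\mathcal O_s$, or any class in which each row of $G$ has one nonzero entry. For fixed $\rho>\gamma(\mathcal C)$ and a feasible scalable instance, a solution $(x,z)$ of cost at most $\rho\,\mathrm{OPT}$.

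b) Let the model lie in $\mathcal P_d$, with recourse that need not be scalable, and suppose some plan has $f(x)\le F$ and $\Phi(W(x))\le T$. For fixed $\theta\in(0,1/d)$ and $\varepsilon\in(0,1]$, a plan $\hat x$ with
$$f(\hat x)\le\frac F\theta,\qquad \Phi\Big(\frac{1-d\theta}{1+\varepsilon}\,W(\hat x)\Big)\le T.$$

Part b) applies to capacitated recourse, such as the flow problem in [1].

## VI. CONCLUSIONS

For scalable recourse and any class of down-closed models closed under replication, the averaging gap separates the ratios reachable with polynomially many cuts from those that need exponentially many. The same constant separates expected polynomial time with an NP oracle from $\Sigma_2^p$-hardness.

The results have several limits. For a general class, Theorem 2 approximates the optimal value, and we recover a solution only in the cases of Corollary 1. The case $\rho=\gamma(\mathcal C)$ is not decided. The lower bounds are worst-case over operating problems, so a particular operating problem may be easier. Algorithm 1 relies on uniform sampling and has not been tested numerically. Sets that are not down-closed, and integer recourse, remain open.

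## APPENDIX

### A. The Algorithm

*Proof of Lemma 1:* Suppose $\Phi(\mathcal K)\le T$, attained at $z$. For any $w_0,\dots,w_{n_z}\in\mathcal K$ there are $y_j\ge\mathbf 0$ with
$$Az+By_j+Cw_j\le b,\qquad a^Tz+c^Ty_j\le T\qquad\forall j. \tag{6}$$
Multiplying by $(p_j,t_j)$, summing and using (5) gives $\sum_jp_j^TCw_j\le\beta_D$. Hence $\sigma_D(\mathcal K)\le\beta_D$.

Suppose instead that $\Phi(\mathcal K)>T$. Since $Q$ is convex in $w$, the convex sets $\{z\ge\mathbf 0:a^Tz+Q(z,w)\le T\}$, for $w\in\mathrm{vert}(\mathcal K)$, have no common point. By Helly's theorem, (6) has no nonnegative solution for some $n_z+1$ vertices, with repetitions allowed. Farkas' lemma gives, after scaling, a bundle with $\sum_jp_j^TCw_j>\beta_D$. The function $\sigma_D(\mathcal K)-\beta_D$ is convex in $D$, so it is positive at a vertex of $\mathcal D$. This proves a).

The cuts of $D$ state that $\sigma_{W(x)}(C^Tp_j)\le p_j^T(b-Az)+t_j\alpha$ for each $j$. Summing, and using $\alpha\le T-a^Tz$ and (5), proves b). ∎

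*Proof of Theorem 1:* Since $\mathbf 0\in W(x)$, we have $\sigma_D(W(x))\ge0$. Lemma 1-b) therefore shows that the outputs of Steps 1 and 3 satisfy a). Lemma 1-a) shows that the output of Step 5 satisfies b). After Step 1, every $\beta_D$ is nonnegative.

Let $\bar w_e(x)=\max\{w_e:w\in W(x)\}$. Down-closedness gives, for every bundle $D$ and every $e$,
$$\kappa_{D,e}\,\bar w_e(x)\le\sigma_D(W(x))\le\sum_{e'}\kappa_{D,e'}\,\bar w_{e'}(x).$$
Let $x$ survive Step 2. The first inequality, applied to the minimizer chosen for $e$, gives $\kappa_{D,e}\bar w_e(x)\le\beta_D$ for every vertex $D$. The second inequality then yields
$$\sigma_D(W(x))\le n\beta_D\qquad\forall D\in\mathrm{vert}(\mathcal D). \tag{7}$$

Suppose Step 5 adds $D$, and let $\phi$ be the fraction of samples with $\sigma_D(W(x))>\beta_D$. Support functions are additive under Minkowski sums, so (7) gives
$$(1+\varepsilon)\beta_D<\sigma_D(W_\mu)\le(1+n\phi)\beta_D.$$
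Hence $\phi>\varepsilon/n$.

Call a vertex *weak* if it excludes less than a fraction $\varepsilon/(2n)$ of the current survivors. By Hoeffding's inequality, a given weak vertex excludes more than a fraction $\varepsilon/n$ of the samples with probability at most $\exp(-N_0\varepsilon^2/(2n^2))\le\mathrm e^{-\Lambda-1}$. There are at most $2^\Lambda$ vertices.

Thus, whatever happened earlier, with probability at least $1/2$ an iteration either stops or shrinks $X(\mathcal S)$ by a factor of at most $1-\varepsilon/(2n)$. Since $|X|\le2^k$, the expected number of iterations is $O(nk/\varepsilon)$. Each bundle contributes $n_z+1$ cuts.

Vertices of $\mathcal D$ have polynomial length and can be recognized in polynomial time. Each $\sigma_D(W(x))$ is computed by linear programming. Steps 1, 2, 3 and 5 are therefore NP search or optimization problems. Step 4 uses the theorem that the witnesses of an NP relation can be sampled exactly uniformly in expected polynomial time with an NP oracle [14]. ∎

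*Proof of Theorem 2-a):* Write $\gamma=\gamma(\mathcal C)$. Choose $\varepsilon$ with $1/\varepsilon$ an integer and $\gamma(1+\varepsilon)^2<\rho$. Run Algorithm 1 for each pair
$$F_j=j\varepsilon V,\qquad T_j=(1-(j-1)\varepsilon)V,\qquad j\in[1/\varepsilon].$$

Suppose some run returns $\mu$, and put $\tau=(1+\varepsilon)T_j>0$. By (2), $\Phi(W_\mu)\le\tau$. Let $(x,\lambda)$ solve (4). Monotonicity of $\Phi$ and (2) give
$$\mathrm{OPT}\le f(x)+\Phi(W(x))\le f(x)+\lambda\tau\le\gamma(F_j+\tau)\le\gamma(1+\varepsilon)^2V<\rho V. \tag{8}$$

Otherwise, collect the cuts from all runs. A master solution of value at most $V$ would have $(j-1)\varepsilon V\le f(x)\le j\varepsilon V$ for some $j$. It would then have $a^Tz+\alpha\le T_j$, which run $j$ has excluded. Hence $\mathrm{LB}>V$.

For $V=\mathrm{OPT}/\rho$, inequality (8) is impossible, so every run returns cuts. Some execution uses no more than the expected number of them. ∎

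### B. The Lower Bounds

Fix $\mathcal M=(X,f,W)\in\mathcal C$ with $\gamma(\mathcal M)>\rho$. Everything derived from this one model is a constant.

**Lemma 2:** There are positive rationals $\varphi,\tau,\omega$ with $\omega>\rho(\varphi+\tau)$, finitely many rational vectors $v_j\ge\mathbf 0$, and a list $\xi_1,\dots,\xi_m\in X$ with $m\ge2$ a power of two, such that $P(x,j)=\sigma_{W(x)}(v_j)$ satisfies
$$\frac1m\sum_{\ell}f(\xi_\ell)\le\varphi,\qquad \frac1m\sum_\ell P(\xi_\ell,j)\le\tau\quad\forall j, \tag{9}$$
$$f(x)+\max\{\tau,\max_jP(x,j)\}\ge\omega\quad\forall x\in X. \tag{10}$$

*Proof:* Choose $\mu$, $\tau_0$ and a rational $\omega$ with $r(\mu,\tau_0)>\omega>\rho(f_\mu+\tau_0)$.

Consider any $x$ with $f(x)+\tau_0<\omega$, and put $\lambda=(\omega-f(x))/\tau_0>1$. By (4), some $w\in W(x)$ lies outside $\lambda W_\mu$. So some $v$ satisfies $v^Tw>\lambda\sigma_{W_\mu}(v)$. Since $W_\mu$ is down-closed and $w\ge\mathbf 0$, we may replace $v$ by its positive part. Scale $v$ so that $\sigma_{W_\mu}(v)\le\tau_0$ and $v^Tw>\omega-f(x)$, and decrease it slightly to a nonnegative rational vector. Let the $v_j$ be the vectors obtained in this way.

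Choose rationals $\varphi>f_\mu$ and $\tau>\tau_0$ with $\rho(\varphi+\tau)<\omega$. Then (10) holds. Approximating $\mu$ closely enough by the uniform distribution on a list gives (9). ∎

Fix a rational $\eta\in(0,1)$ with
$$(1-\eta)\omega>\rho(1+\eta)(\varphi+\tau), \tag{11}$$
and put $\delta=\eta/|X|$. For $N$ sites, write $K=\lceil\delta N\rceil$.

**Lemma 3:** Consider an instance on $\mathcal M^{N,J}$ with the following property: whenever at least $K$ sites use the same $x\in X$, the operating cost $\Phi$ is at least $N\max\{\tau,\max_jP(x,j)\}$. Then $\mathrm{OPT}\ge(1-\eta)N\omega$.

*Proof:* Take any plan. The elements of $X$ used by fewer than $\delta N$ sites occupy fewer than $\eta N$ sites in total. Let $x$ be the cheapest element used by at least $K$ sites. The investment cost is at least $(1-\eta)Nf(x)$. Add the operating cost and apply (10). ∎

*Proof of Theorem 2-b):* Use $\mathcal M^{N,1}$, with uncertain vectors $w^i\in W(x^i)$. Let the recourse minimize $Nt$ over nonnegative $t,s_j,y_{ij}$ subject to
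$$t\ge\tau,\qquad t\ge s_j+\frac1K\sum_iy_{ij},\qquad s_j+y_{ij}\ge v_j^Tw^i\qquad\forall i,j.$$
This problem is scalable and always feasible, so feasibility cuts exclude nothing. For fixed $j$, the least value of $s_j+\frac1K\sum_iy_{ij}$ is the average of the $K$ largest numbers $v_j^Tw^i$. Lemma 3 therefore gives $\mathrm{OPT}\ge(1-\eta)N\omega$.

A dual feasible vector has the form $-N(q_0,q_j,p_{ij})$, where the entries $q_0,q_j,p_{ij}$ are nonnegative and
$$q_0+\sum_jq_j\le1,\qquad \sum_ip_{ij}\le q_j,\qquad p_{ij}\le q_j/K.$$
The right-hand side of its cut is at most
$$N\Big(q_0\tau+\sum_iY_i\Big),\qquad Y_i=\sum_jp_{ij}P(x^i,j).$$

Draw the $x^i$ independently and uniformly from the list in Lemma 2. The $Y_i$ are independent and lie in $[0,P_{\max}/K]$, where $P_{\max}$ is the largest value of $P$. By (9), $q_0\tau+\sum_iY_i$ has mean at most $\tau$. By Hoeffding's inequality, it exceeds $(1+\eta)\tau$ with probability at most $\mathrm e^{-c_0N}$, where $c_0=2\eta^2\tau^2\delta^2/P_{\max}^2$.

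By Markov's inequality, $\sum_if(x^i)\le(1+\eta)N\varphi$ with probability at least $\eta/(1+\eta)$. So if there are fewer than $\frac{\eta}{1+\eta}\mathrm e^{c_0N}$ cuts, some plan has master value at most $(1+\eta)N(\varphi+\tau)$. By (11), this is less than $\mathrm{OPT}/\rho$. ∎

Part c) uses two published results.

**Fact 1 (List decoding [15]):** Fix a prime power $m$ and $\zeta>0$. There is a polynomial-time encoding $E$ of binary strings into words in $[m]^N$, with $N$ polynomial in the string length, and a deterministic polynomial-time decoder. Given any word, the decoder lists all strings whose encodings agree with it in at least $(1/m+\zeta)N$ positions.

We may assume that each codeword uses all symbols equally often. To arrange this, concatenate the $m$ copies of the codeword obtained by cyclically shifting the alphabet. Agreement of at least $1/m+\zeta$ overall implies such agreement on one copy, and each copy can be decoded.

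**Fact 2 (Assignment testers [16, Section 9], with a constant number of repetitions):** Fix $\zeta>0$. A Boolean circuit can be transformed in polynomial time into $R_0\ge1$ constraints, each on a bounded number of input and auxiliary bits, with two properties:

1. Every accepted input extends to an assignment satisfying all constraints.
2. If an assignment satisfies more than $\zeta R_0$ constraints, its input part differs from some accepted input in at most a fraction $\zeta/2$ of the positions.

The next lemma uses the conflict graph construction of [17]. Deciding a sentence $\exists\mathsf p\,\forall\mathsf q\ \Psi(\mathsf p,\mathsf q)$, with $\Psi$ a Boolean formula, is $\Sigma_2^p$-complete.

**Lemma 4:** From such a sentence one can construct in polynomial time integers $N,R\ge1$ and a graph $H$, each vertex of which belongs to a site in $[N]$, with the following properties.

a) If the sentence is true, the sites can be split into $m$ equal color classes so that every independent set has at most $(1+\eta)R/m$ vertices of each color.

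b) If the sentence is false, the vertices belonging to any $K$ sites contain an independent set of size $R$.

*Proof:* Apply Fact 1 with $\zeta=\eta\delta/(2m)$, and identify the positions of a codeword with the sites. Note that $\zeta N\le\eta K/(2m)$.

*Valid sets.* A set $S$ of $K$ sites *exposes* $\mathsf p$ if some symbol fills more than $(1+\eta/2)K/m$ of the positions $S$ of $E(\mathsf p)$. In that case, put this symbol on $S$ and the best constant symbol outside $S$. The resulting word agrees with $E(\mathsf p)$ in at least
$$(1+\eta/2)\frac Km+\frac{N-K}m\ge\Big(\frac1m+\zeta\Big)N$$
positions. So $m^2$ calls to the decoder find all strings exposed by $S$.

Call $S$ *valid* if for each exposed $\mathsf p$ there is a $\mathsf q$ that makes $\Psi(\mathsf p,\mathsf q)$ false. Validity has a witness of polynomial length, namely a list of these strings $\mathsf q$.

Build a circuit whose input consists of $L$ copies of each bit of the indicator vector of $S$, followed by a witness. Take $L$ polynomial and large enough that the witness has at most $LN$ bits. The circuit accepts exactly when the copies agree, $|S|=K$, and the witness proves validity. Apply Fact 2 to this circuit and set $R=KR_0$.

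*The graph.* A vertex consists of a site $i$, a constraint, and a partial assignment. The partial assignment sets all $L$ copies of bit $i$ to $1$ and gives the variables of the constraint values that satisfy it. Two vertices are adjacent if their partial assignments disagree on some bit. The graph has polynomial size. An independent set contains at most one vertex for each pair of a site and a constraint.

*Assertion b).* If the sentence is false, every set $S$ of $K$ sites is valid. A corresponding assignment satisfying all constraints yields $KR_0$ pairwise consistent vertices with sites in $S$.

*Assertion a).* Let $\mathsf p^*$ satisfy $\Psi(\mathsf p^*,\mathsf q)$ for all $\mathsf q$, and color site $i$ by $E(\mathsf p^*)_i$. No valid set exposes $\mathsf p^*$. Let $I$ be an independent set of a single color, and extend its partial assignments to a total assignment.

If this assignment satisfies at most $\zeta R_0$ constraints, then $|I|\le N\zeta R_0\le R/m$.

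Otherwise, its input part differs in at most $\zeta LN$ positions from an accepted input, which describes a valid set $S$. Each site used by $I$ outside $S$ accounts for $L$ differences, so there are at most $\zeta N$ such sites. At most $(1+\eta/2)K/m$ sites of $S$ have the color of $I$. Hence $I$ uses at most $(1+\eta)K/m$ sites, and $|I|\le(1+\eta)R/m$. ∎

*Proof of Theorem 2-c):* Take $H$ from Lemma 4. Use $\mathcal M^{N,J}$ with $J$ larger than the number of vertices of $H$. Give each vertex $\nu$, belonging to site $i$, its own period, with uncertain vector $w^\nu\in W(x^i)$. The other uncertain vectors do not enter the recourse.

The recourse has nonnegative variables $t$ and $s_{j\nu}$, and a nonnegative variable $y_{j,\{\nu,\nu'\}}$ for each $j$ and each edge. It minimizes $Nt$ subject to
$$t\ge\tau,\qquad t\ge\frac1R\sum_\nu s_{j\nu},\qquad s_{j\nu}+\sum_{\nu'\sim\nu}y_{j,\{\nu,\nu'\}}=v_j^Tw^\nu\qquad\forall j,\nu.$$
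It is scalable and feasible for all $w\ge\mathbf 0$.

Fix a plan and an index $j$. Give each vertex of site $i$ the weight $P(x^i,j)$, and let $\mathrm{IS}_j$ be the maximum weight of an independent set. We claim that the worst-case minimum of $\sum_\nu s_{j\nu}$ equals $\mathrm{IS}_j$.

By duality, this minimum is
$$\max\Big\{\sum_\nu u_\nu\,v_j^Tw^\nu:\ u\le\mathbf 1,\ \ u_\nu+u_{\nu'}\le0\ \text{ for }\nu\sim\nu'\Big\}.$$
The vertices with $u_\nu>0$ are independent, and each $v_j^Tw^\nu$ lies between $0$ and the weight of $\nu$. So the value is at most $\mathrm{IS}_j$. Conversely, maximize $v_j^Tw^\nu$ on an optimal independent set and put $w^\nu=\mathbf 0$ elsewhere. Every edge then has an endpoint with right-hand side zero. This forces all edge variables for $j$ to vanish and proves the claim. Consequently,
$$\Phi=N\max\{\tau,\ \max_j\mathrm{IS}_j/R\}.$$

If the sentence is false, Lemmas 4-b) and 3 give $\mathrm{OPT}\ge(1-\eta)N\omega$.

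If it is true, use $\xi_\ell$ at all sites of color $\ell$. By (9), the investment cost is at most $N\varphi$. By Lemma 4-a) and (9),
$$\mathrm{IS}_j\le(1+\eta)\frac Rm\sum_\ell P(\xi_\ell,j)\le(1+\eta)R\tau.$$
Thus $\mathrm{OPT}\le V:=(1+\eta)N(\varphi+\tau)$. By (11), $(1-\eta)N\omega>\rho V$, which completes the reduction. ∎

### C. The Applications

The upper bound in Theorem 3 uses randomized threshold rounding, familiar from prize-collecting problems [18]. For a distribution $\mu$ with mean $\bar x$, define $x^\theta$ by setting $x^\theta_j=1$ exactly when $\bar x_j>\theta$. Convexity of the Lovász extension [19] gives, for every submodular $g$,
$$\sum_x\mu(x)g(x)\ge\int_0^1g(x^\theta)\,d\theta. \tag{12}$$

**Lemma 5:** For a model in $\mathcal P_d$ and $0\le\theta<1/d$, we have $(1-d\theta)W(x^\theta)\subseteq W_\mu$.

*Proof:* Fix $w\in W(x^\theta)$. For each row $G_i$, let $g_i(x)=\min\{1,h_i(x)/(G_iw)\}$, with $g_i=1$ if $G_iw=0$. Truncating a monotone submodular function preserves submodularity, so $g_i$ is submodular. It takes values in $[0,1]$, and it is identically $1$ when $h_i$ is constant.

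For $\theta'\ge\theta$ we have $x^{\theta'}\le x^\theta$, and hence $g_i(x^{\theta'})=1$. By (12), the mean of $g_i$ under $\mu$ is at least $1-\theta$.

Define $w_e(x)=w_e\min\{g_i(x):G_{ie}>0\}$. Then $G_iw(x)\le g_i(x)G_iw\le h_i(x)$, so $w(x)\in W(x)$. Moreover,
$$w_e(x)\ge w_e\Big(1-\sum_{i:G_{ie}>0}(1-g_i(x))\Big),$$
and at most $d$ terms of the sum are not identically zero. Therefore $\sum_x\mu(x)w(x)\ge(1-d\theta)w$. The claim follows because $W_\mu$ is down-closed. ∎

The lower bound uses a hypergraph in the spirit of the long-code constructions for vertex cover [20].

**Lemma 6:** Let $\theta\in(0,1/d)$ be rational and let $\eta\in(0,1)$. There are a finite hypergraph, with nonempty edges of size at most $d$, and a random vertex subset of density $\theta$, such that:

a) each edge is disjoint from the random subset with probability at most $1-d\theta+\eta$;

b) every vertex subset meeting all edges has density greater than $1-\eta$.

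*Proof:* Choose $q$ so that $q/d$ and $\theta q$ are integers. Put $I=\{0,\dots,\theta q-1\}\subseteq\mathbb Z_q$ and $\zeta=\eta/(d+1)$. The vertex set is $\mathbb Z_q^t$, with $t$ large.

For a point $v$, let $v^{(j)}=v+(jq/d)\mathbf 1$ for $j\in[d]$. Call a coordinate $i$ *good* for $v$ if $v^{(j)}_i\in I$ for some $j$. For uniform $v$, the coordinates are good independently, each with probability $d\theta$. Call $v$ *typical* if it has at least $(d\theta-\zeta)t$ good coordinates.

An edge is obtained by taking a typical $v$ and choosing, for each $j\in[d]$, one point within Hamming distance $\zeta t$ of $v^{(j)}$. The random subset is $\{v:v_i\in I\}$, with $i$ uniform in $[t]$. It meets an edge whenever $i$ is good and is unaltered in all $d$ points. This happens with probability at least $d\theta-(d+1)\zeta$, which proves a).

Let $Z$ be a vertex set of density at least $\eta$. The Hamming distance to $Z$ changes by at most $1$ when one coordinate changes. By the bounded differences inequality, its mean is at most $\sqrt{(t/2)\ln(1/\eta)}$, and it exceeds $\zeta t$ with probability tending to zero, uniformly in $Z$. Each $v^{(j)}$ is uniform, and $v$ is typical with probability tending to one. So for large $t$, some typical $v$ has all its shifts within distance $\zeta t$ of $Z$. Hence $Z$ contains an edge. Taking complements proves b). ∎

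*Proof of Theorem 3:* By Lemma 5, $r(\mu,\tau)\le f(x^\theta)+\tau/(1-d\theta)$ for every $\theta\in[0,1/d)$. Put $\theta^*=(1-\mathrm e^{-d})/d$, so that $\int_0^{\theta^*}d\theta/(1-d\theta)=1$. Averaging over $[0,\theta^*]$, and using (12) and $f\ge0$, gives
$$r(\mu,\tau)\le(f_\mu+\tau)/\theta^*.$$
This is the upper bound.

For the lower bound, fix a rational $\Delta>0$ and an integer $L\ge1$. Put
$$\lambda_\ell=1+\ell\Delta,\qquad \theta_\ell=(1-1/\lambda_\ell)/d,$$
and take $0<\eta<1/\lambda_L$. For each level $\ell\in[L]$, take a separate hypergraph from Lemma 6 with parameter $\theta_\ell$.

Introduce a decision $x_j$ for each vertex. The vertices of a level have equal costs, summing to $\Delta$. For each edge $e$, introduce a parameter $w_e$ with $w_e\le1-x_j$ for all $j\in e$. This model lies in the stated subclass.

Let $\mu$ protect the random subset of Lemma 6 at every level, and let $\tau=1$. Then $f_\mu=\Delta\sum_\ell\theta_\ell$. The set $W_\mu$ is a box whose sides at level $\ell$ are at most $1/\lambda_\ell+\eta$.

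Let $(x,\lambda)$ be feasible in (4). Let $\ell$ be the highest level containing an edge with no protected vertex, with $\ell=0$ if there is none. Then $\lambda\ge(1-\eta\lambda_L)\lambda_\ell$. By Lemma 6-b), each higher level costs at least $(1-\eta)\Delta$. Thus
$$f(x)+\lambda\ge(1-\eta\lambda_L)\big(\lambda_\ell+(L-\ell)\Delta\big)=(1-\eta\lambda_L)\lambda_L.$$

Let $\eta\to0$, and then let $\Delta\to0$ with $\lambda_L\to\mathrm e^d$. The gap is at least
$$\frac{\mathrm e^d}{1+\frac1d\int_1^{\mathrm e^d}(1-1/\lambda)\,d\lambda}=\frac{d\,\mathrm e^d}{\mathrm e^d-1}=\frac d{1-\mathrm e^{-d}}.\qquad∎$$

*Proof of Theorem 4:* Given $\mu$, choose the most probable option at each site. It has probability at least $1/s$, and $W_\mu$ is the product of the averaged sets of the sites. The resulting plan has $f(x)\le sf_\mu$ and $W(x)\subseteq sW_\mu$. Hence $\gamma(\mathcal O_s)\le s$.

For the converse, take one site with $s$ options of cost zero. Under option $j$, let $w_j\in[0,1]$ and let all other coordinates be zero. The uniform distribution has $W_\mu=[0,1/s]^s$, so every feasible point of (4) has $\lambda\ge s$. ∎

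*Proof of Corollary 1:* In each case of a), we can find a feasible point of (4) of value at most $\gamma(\mathcal C)(f_\mu+\tau)$:

- For $\mathcal P_d$, try the thresholds below $1/d$ in $\{0,\bar x_1,\dots,\bar x_k\}$. The plan $x^\theta$ is constant between consecutive thresholds.
- For $\mathcal O_s$, take the most probable options.
- If each row of $G$ has one nonzero entry, all sets are boxes. The inclusion in (4) is then checkable in polynomial time, and the oracle solves (4).

Choose a rational $\rho'$ with $\gamma(\mathcal C)<\rho'<\rho$. For any positive $V\ge\mathrm{OPT}$, the procedure in the proof of Theorem 2-a) must return a distribution. By (8), rounding it gives a plan of cost less than $\rho'V$.

By the Helly argument in Lemma 1, the cost of any plan is the value of a linear program of polynomial size. A finite cost is therefore zero or lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Try all $V$ in a geometric grid of ratio $\rho/\rho'$ that extends beyond both ends of this range, and keep the plan found for the smallest successful $V$. Its cost is at most $\rho\,\mathrm{OPT}$. An optimal $z$ for this plan is found by the ellipsoid method [2], with the NP oracle performing separation.

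For b), Algorithm 1 must return a distribution $\mu$. By (12), some $\theta'\in[0,\theta]$ has $f(x^{\theta'})\le F/\theta$. By Lemma 5, $(1-d\theta)W(x^{\theta'})\subseteq W_\mu$. Take $\hat x=x^{\theta'}$ and apply Theorem 1-b). ∎
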